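# PARAMETRIC DECONVOLUTION OF LINEAR FUNCTIONALS UNDER EVERY NONNEGATIVE NOISE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We observe $n$ copies of $Z=X+Y$, where $X$ and $Y$ are independent and nonnegative, and estimate $\mathbb E[\psi(X)]$ for a known bounded function $\psi$. We determine, up to null sets, all the functions $\psi$ for which the parametric rate holds under every known distribution of $Y$. They are those which, for each $\varepsilon>0$, extend holomorphically to the inside of some parabola around the half-line with growth $O(e^{\varepsilon|\operatorname{Im}z|})$. For such a function every noise admits an unbiased estimator, bounded by a constant depending on $\psi$ and on the noise. For any other function there is a bounded noise density under which no polynomial rate holds, even on Laguerre-Sobolev balls of arbitrary order and large enough radius. For the square integrable members of the class, a single estimator attains the parametric rate when the noise is known only through an auxiliary sample. If $X$ lies in a known interval $[0,T]$, the corresponding class consists of all functions analytic on $[0,T]$. In that case a bounded expected number of observations under any known nonnegative noise can be turned into an exact observation under Gaussian noise of any prescribed positive variance.

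Keywords. Deconvolution. Linear functionals. Parametric rate. Laguerre basis. Toeplitz operators. Comparison of experiments.

AMS Subject Classification 2020: Primary 62G05; secondary 62G20, 62B15, 47B35.

## 1. INTRODUCTION

A duration is often recorded only after a further random delay, as when an infection is detected at the end of an incubation period. This leads to the model

$$Z_i=X_i+Y_i,\qquad i=1,\dots,n, \tag{1}$$

where the $X_i$'s are i.i.d. with unknown law $P$ on $\mathbb R^+=[0,\infty)$, the $Y_i$'s are i.i.d. with law $\mu$ on $\mathbb R^+$, and the two sequences are independent. From the $Z_i$'s we wish to estimate $\vartheta(P)=\int\psi\,dP$ for a given function $\psi$.

On the real line, rates for this problem are obtained by comparing the decay of the Fourier transform of $\psi$ with that of the noise: see Butucea and Comte (2009) for adaptive upper bounds, Pensky (2017) for minimax lower bounds, and Söhl and Trabs (2012) for efficiency. These results require a lower bound on the characteristic function of $Y$. Belomestny and Goldenshluger (2021) allow zeros with a prescribed structure when estimating the density. For a fixed noise, abstract criteria are available through the range of an adjoint operator (van der Vaart, 1991) or a modulus of continuity (Donoho and Liu, 1991).

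Mabon (2016, 2017) designed Laguerre estimators for Model (1) in order to take advantage of nonnegativity. Section 2.4.4 of Mabon (2016) looks for conditions under which a functional has the parametric rate. Two of its propositions restrict the noise. The remaining one, Proposition 2.4, together with the discussion following it, shows that the exponentials $\psi(x)=e^{-\tau x}$ have the parametric rate *whatever the noise*. This property is specific to the half-line: if $Y$ may take both signs, only constants have a bounded unbiased estimator under every noise (Section 2.4). The functionals with this property therefore describe what nonnegativity alone provides, and we ask what they are.

Theorem 2.3 gives the complete answer for bounded $\psi$. The functionals form an explicit class $\mathcal U$ of functions holomorphic inside a parabola. It contains the bounded rational functions, the Gaussian kernels and the smoothed indicator functions. The noise may be discrete, singular or without moments, and its characteristic function may vanish. Moreover there is no intermediate case: outside $\mathcal U$, some noise excludes every polynomial rate.

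The closest earlier result belongs to operator theory. Answering a question of Helson (1990), and using the work of Yanagihara (1973), McCarthy (1990) proved that a function of the Hardy space of the disc lies in the range of every nonzero co-analytic Toeplitz operator if and only if its Taylor coefficients are $O(e^{-c\sqrt k})$ for some $c>0$. See Aleman et al. (2021) for an account and an extension. In the Laguerre basis, $u\mapsto\mathbb E[u(\cdot+Y)]$ is such an operator, and our Lemma 5.1 uses the mechanism behind the sufficiency part of that theorem. The necessity part does not apply here, because our symbols must be Laplace transforms of probability measures. The answer is in fact different: $(1+x)^{-1}$ belongs to $\mathcal U$ although its Laguerre coefficients do not decay at that speed. The main new step is to construct nonnegative noises which almost erase infinitely many prescribed frequency bands. For kernels with compact support, the link between analytic functions and the ranges of convolution operators goes back to Ehrenpreis (1960).

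Section 2 contains the characterization and examples. Section 3 treats an unknown noise. Section 4 deals with a bounded signal and compares nonnegative noise with Gaussian noise. The proofs are in Section 5, and the Appendix states the classical tools that they use.

## 2. STATISTICAL MODEL AND PARAMETRIC RATE

**2.1. Notations.** A *noise* is any probability measure $\mu$ on $\mathbb R^+$. Functions on $\mathbb R^+$ are extended by zero to $\mathbb R$, and integrable functions are identified with measures. We write $\star$ for convolution, $\langle\psi,\nu\rangle=\int\psi\,d\nu$, $\|\cdot\|$ for the $\mathbb L^2$ norm and $\|\cdot\|_1$ for the total variation norm. The Fourier and Laplace transforms are

$$\nu^*(\omega)=\int e^{-i\omega x}\nu(dx),\qquad \mathcal L\nu(z)=\int e^{-zx}\nu(dx).$$

The Sobolev space $H^1(\mathbb R)$ has the norm $\|u\|_{H^1}^2=\|u\|^2+\|u'\|^2$. The dual norm of a finite real measure is given by

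$$\|\nu\|_{-1}^2=\frac1{2\pi}\int\frac{|\nu^*(\omega)|^2}{1+\omega^2}\,d\omega=\frac12\iint e^{-|x-y|}\nu(dx)\nu(dy).$$

Thus $|\langle u,\nu\rangle|\le\|u\|_{H^1}\|\nu\|_{-1}$ and $\|u\|_\infty\le\|u\|_{H^1}$. The positive constants $c,C$ may change from line to line.

**2.2. Laguerre basis.** The Laguerre functions $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$ form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$ and are bounded by $\sqrt2$. With $\Lambda\phi=-(x\phi')'+x\phi$, they satisfy

$$\Lambda\varphi_k=(2k+1)\varphi_k,\qquad \sum_{k\ge0}\varphi_k(x)w^k=\frac{\sqrt2}{1-w}\exp\Big(-x\,\frac{1+w}{1-w}\Big),\quad|w|<1. \tag{2}$$

We put $a_k(\nu)=\langle\varphi_k,\nu\rangle$. Let $W^s(L)$ be the set of probability densities $f\in\mathbb L^2(\mathbb R^+)$ with $\sum_kk^sa_k^2(f)\le L$. When the noise has a known density $g$, the minimax risk over a class $\mathcal F$ is

$$R_n(\psi,g,\mathcal F)=\inf_{\hat\vartheta}\sup_{f\in\mathcal F}\mathbb E\big[(\hat\vartheta-\langle\psi,f\rangle)^2\big].$$

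**2.3. Characterization of the functionals.** For $c>0$ let

$$\Pi_c=\{t^2:\ t\in\mathbb C,\ |\operatorname{Im}t|<c\}=\{x+iy:\ y^2<4c^2(x+c^2)\}.$$

This is the inside of a parabola surrounding $\mathbb R^+$.

**Definition 2.1.** A function $\psi:\mathbb R^+\to\mathbb R$ belongs to $\mathcal U$ if for every $\varepsilon>0$ there are $c,C>0$ such that $\psi$ has a holomorphic extension to $\Pi_c$ with $|\psi(z)|\le Ce^{\varepsilon|\operatorname{Im}z|}$.

**Lemma 2.2.** *A real function $\psi$ belongs to $\mathcal U$ if and only if it is $C^\infty$ on $\mathbb R^+$ and for every $\varepsilon>0$ there is $A$ such that*

$$|\psi^{(p)}(x)|\le A\Big(\varepsilon+\frac{Ap}{\sqrt{1+x}}\Big)^p\qquad\text{for all }p\ge0,\ x\ge0. \tag{3}$$

Our main result is the following alternative.

**Theorem 2.3.** *Let $\psi:\mathbb R^+\to\mathbb R$ be bounded and measurable.*

*(i) If $\psi\in\mathcal U$, then for every noise $\mu$ there is a bounded continuous function $u$ such that*

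$$\mathbb E[u(x+Y)]=\psi(x)\qquad\text{for all }x\ge0. \tag{4}$$

*Hence, for every law $P$ on $\mathbb R^+$, the estimator $\hat\vartheta=n^{-1}\sum_{i=1}^nu(Z_i)$ is unbiased and*

$$\mathbb E\big[(\hat\vartheta-\vartheta(P))^2\big]\le\|u\|_\infty^2/n.$$

*If moreover $\psi\in\mathbb L^2(\mathbb R^+)$, one can take $u\in H^1(\mathbb R)$.*

*(ii) If $\psi$ is not almost everywhere equal to an element of $\mathcal U$, there is a bounded density $g$ on $\mathbb R^+$, with finite mean, such that*

$$\limsup_{n\to\infty}\ n^\alpha R_n\big(\psi,g,W^s(L)\big)=\infty$$

*for all $\alpha>0$, $s\ge0$ and $L\ge\underline L(s)$. Here $\underline L(s)$ depends only on $s$.*

Suppose that each noise allows some polynomial rate for signals of some finite smoothness. By the theorem, each noise then allows the parametric rate for all signal densities. The constant in (i) depends on the noise, and the lower bound in (ii) holds along a subsequence of sample sizes.

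**2.4. Discussion: some examples.**

a) Functions bounded inside a parabola. Every function which is real on $\mathbb R^+$ and bounded and holomorphic on some $\Pi_c$ is in $\mathcal U$. Examples are $e^{-\tau x}$, the Gamma densities with integer shape, $(1+x)^{-\beta}$ for $\beta>0$, and rational functions bounded on $\mathbb R^+$. Examples 2 and 3 of Mabon (2016) treat Gamma densities and powers under exponential noise, and we see that no assumption on the noise is needed for them.

b) Smoothed density and distribution function. If $\Phi$ is the standard normal distribution function, then $\Phi((x_0-x)/\sigma)$ and $\Phi'((x_0-x)/\sigma)$ fall under a) for every $\sigma>0$. The indicator of $[0,x_0]$ with $x_0>0$ is not in $\mathcal U$, and neither is any nonzero $C^\infty$ function with compact support.

c) Oscillating functions. Analyticity is not sufficient. Evaluation at $x+ic\sqrt x$ shows that $(\sin x)/x\notin\mathcal U$. For $0<a\le1$, the same test and a) show that $e^{-(1+x)^a}\sin x$ is in $\mathcal U$ exactly when $a\ge1/2$.

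d) Noise of both signs. Suppose that (4) has a bounded solution for every density $g$ on $\mathbb R$. Taking $g^*$ supported in $[-\varepsilon,\varepsilon]$ shows that $\psi$ extends to an entire function of exponential type at most $\varepsilon$, bounded on $\mathbb R$. The extension does not depend on $\varepsilon$, so it is constant by Bernstein's inequality.

## 3. ADAPTIVE ESTIMATION WITH UNKNOWN NOISE

The function $u$ depends on $\mu$ and $\psi$, but it does not have to be computed. Assume that $\mu$ is unknown and that we also observe an i.i.d. sample $Y'_1,\dots,Y'_{n'}$ from $\mu$, as in Comte and Mabon (2017). Let $\hat\mu$ and $\hat H$ be the empirical measures of the $Y'_j$'s and of the $Z_i$'s. For a probability measure $P'$ on $\mathbb R^+$ define the contrast

$$\gamma(P')=\|P'\star\hat\mu-\hat H\|_{-1},$$

whose square is a convex quadratic function of $P'$. We take any measurable $\hat P$ such that

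$$\gamma(\hat P)\le\inf_{P'}\gamma(P')+n^{-1/2}. \tag{5}$$

Since $\gamma$ is weakly continuous, $\hat P$ can be chosen among the finitely supported laws with rational atoms and weights. Minimum distance estimation of a mixing law goes back to Deely and Kruse (1968). The intervals below follow the localization principle of Ignatiadis and Wager (2022).

**Corollary 3.1.** *Let $\mu$ be a noise and $\psi\in\mathcal U\cap\mathbb L^2(\mathbb R^+)$. There is $C=C(\psi,\mu)$ such that, for every law $P$ on $\mathbb R^+$,*

$$\mathbb E\big[(\vartheta(\hat P)-\vartheta(P))^2\big]\le C\Big(\frac1n+\frac1{n'}\Big).$$

*For $0<\alpha<1$ let $r=\big(1+\sqrt{\log(2/\alpha)}\big)\big((2n)^{-1/2}+(2n')^{-1/2}\big)$. On an event of probability at least $1-\alpha$, which does not depend on $\psi$, the interval $\{\vartheta(P'):\gamma(P')\le r\}$ contains $\vartheta(P)$ and has length at most $Cr$.*

The same $\hat P$ serves for all these functionals and all noises. It involves no dimension or penalty constant.

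## 4. PARTICULAR CASE OF A BOUNDED SIGNAL

**4.1. Analytic functionals.** Assume now that $X$ takes its values in a known interval $[0,T]$, and let $\mathcal F_T$ be the set of densities on $[0,T]$. For an open set $V\subset\mathbb C$ containing $[0,T]$, let $\mathcal B_V$ be the set of holomorphic functions on $V$ which are bounded by $1$ and real on $[0,T]$.

**Theorem 4.1.** *(i) For every noise $\mu$ and every such $V$ there is $C=C(\mu,T,V)$ with the following properties. Each $\psi\in\mathcal B_V$ satisfies $\psi(x)=\mathbb E[u(x+Y)]$ on $[0,T]$ for some $u$ with $\|u\|_{H^1}\le C$. If $\hat P$ is defined by (5) among the laws on $[0,T]$, then for every law $P$ on $[0,T]$,*

$$\mathbb E\Big[\sup_{\psi\in\mathcal B_V}\langle\psi,\hat P-P\rangle^2\Big]\le C\Big(\frac1n+\frac1{n'}\Big).$$

*(ii) Let $\psi$ be bounded and measurable on $[0,T]$, and not almost everywhere equal to a function analytic in a neighbourhood of $[0,T]$. Then there is a bounded density $g$ on $\mathbb R^+$, with finite mean, such that $\limsup_nn^\alpha R_n(\psi,g,\mathcal F_T)=\infty$ for every $\alpha>0$.*

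**4.2. Comparison with Gaussian noise.** Part (i) has a consequence which is not restricted to linear functionals.

**Theorem 4.2.** *Let $\mu$ be a noise and $T,\sigma>0$. There are a constant $C$ and a randomized sequential rule, both depending only on $(\mu,T,\sigma)$, with the following property. For every law $P$ on $[0,T]$, the rule reads on average at most $C$ observations from Model (1) and returns a variable whose law is exactly $P\star\mathcal N(0,\sigma^2)$.*

By repetition, any procedure which uses $n$ observations with Gaussian noise can be run on an average of at most $Cn$ observations with noise $\mu$. In this sense, for a bounded signal, every nonnegative noise is at least as informative as every Gaussian noise, however small its variance.

There is no rule in the other direction. Under Gaussian noise, the output laws for $X=0$ and $X=T$ would be mutually absolutely continuous, whereas $\mu$ and its shift by $T$ have different left endpoints.

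The idea of changing the noise by a signed kernel and rejection sampling is due to Lou et al. (2024), who obtain one-observation reductions from Laplace, Erlang and uniform noise. We combine it with a Bernoulli factory (Keane and O'Brien, 1994; Huber, 2016).

## 5. PROOFS

The cutoffs $\chi_{x,M}$, their constant $C_0$ and the kernels $K_\lambda$ are defined in Appendix A.

### 5.1. Proofs of Section 2

#### 5.1.1. Proof of Lemma 2.2

Let $\psi\in\mathcal U$. For $x\ge0$ and the square root with nonnegative real part, we have $|\sqrt z-\sqrt x|\le\min(|z-x|^{1/2},|z-x|/\sqrt x)$. So $\Pi_c$ contains the discs $|z-x|\le c'\sqrt{1+x}$ for some $c'>0$. For $p\ge1$, Cauchy's inequality with radius $r=\min(p/\varepsilon,c'\sqrt{1+x})$ gives $|\psi^{(p)}(x)|\le C(ep/r)^p$. This is (3) with $e\varepsilon$ in place of $\varepsilon$.

Conversely, (3) implies that $\psi$ is analytic on $\mathbb R^+$. For $|z-x|=r\le\sqrt{1+x}/(4eA)$, its Taylor series at $x$ is dominated by

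$$A\sum_{p\ge0}\frac{(2\varepsilon r)^p+(p/2e)^p}{p!}\le3Ae^{2\varepsilon r}.$$

These series agree on the intersections of their discs. If $z\in\Pi_c$ with $c\le1$ and $x=\max(\operatorname{Re}z,0)$, then $|z-x|\le\min(3c\sqrt{1+x},|\operatorname{Im}z|+1)$. Taking $c$ small proves that $\psi\in\mathcal U$. □

#### 5.1.2. Proof of Theorem 2.3 (i)

For $\operatorname{Re}z>0$ put $w=(z-1)/(z+1)$ and

$$\Delta(z)=\frac{|1+z|^2}{\operatorname{Re}z}=\frac4{1-|w|^2}.$$

**Lemma 5.1.** *Let $\mu$ be a noise. There is a function $v\ge0$ on $\{\operatorname{Re}z>0\}$, bounded near $0$, such that $v\le C_\eta+\eta\Delta$ for every $\eta>0$ and such that every finite real measure $\nu$ on $\mathbb R^+$ satisfies*

$$|\mathcal L\nu(z)|\le\sqrt{\Delta(z)}\,e^{v(z)}\,\|\nu\star\mu\|_{-1}. \tag{6}$$

*Consequently, for every $\eta>0$,*

$$|a_k(\nu)|\le C_\eta e^{\eta\sqrt k}\,\|\nu\star\mu\|_{-1},\qquad k\ge0. \tag{7}$$

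*The constants $C_\eta$ depend only on $\eta$ and $\mu$.*

*Proof.* We use the factorization of bounded holomorphic functions (Garnett, 1981, Chapter II). The function $\mathcal L\mu$ is bounded by $1$ on the right half-plane and is not identically zero. Hence $\log(1/|\mu^*|)$ is integrable against $d\omega/(1+\omega^2)$. Its Poisson integral $v$ satisfies $0\le v\le\log(1/|\mathcal L\mu|)$, so $v$ is bounded near $0$.

In the variable $w$, $v$ is the Poisson integral of an integrable function on the circle, and the Poisson kernel is at most $\Delta$. Splitting that function into a bounded part and a part of mean at most $\eta$ gives $v\le C_\eta+\eta\Delta$.

Let $O$ be the outer function with $|O|=e^{-v}$. Its boundary modulus is $|\mu^*|$. Therefore $O(z)\mathcal L\nu(z)/(1+z)$ is in the Hardy space of the half-plane, and it is the Laplace transform of a function whose $\mathbb L^2(\mathbb R^+)$ norm is $\|\nu\star\mu\|_{-1}$. The Cauchy-Schwarz inequality gives (6).

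By (2), $\sum_ka_k(\nu)w^k=\sqrt2\,\mathcal L\nu(z)/(1-w)$. On the circle $|w|=1-d$ with $d\le1/2$, this is at most $C_\eta e^{5\eta/d}\|\nu\star\mu\|_{-1}$ in modulus. Cauchy's inequality yields

$$|a_k(\nu)|\le C_\eta e^{5\eta/d+2dk}\|\nu\star\mu\|_{-1}.$$

For $\eta\le1/4$ and $d=\sqrt{\eta/(k+1)}$ the exponent is at most $7\sqrt{\eta(k+1)}$. Since $\eta$ is arbitrarily small, (7) follows. □

The next lemma shows that the Laguerre coefficients of $\psi$ decay fast once its low frequencies are removed. The role of parabolas for Laguerre series is classical (Szász and Yeardley, 1958).

**Lemma 5.2.** *Let $\psi\in\mathcal U$ and $\lambda>0$, and let $\psi_2$ be the restriction of $\psi-K_\lambda\star\psi$ to $\mathbb R^+$. Then $\psi_2\in\mathbb L^2(\mathbb R^+)$ and $|a_k(\psi_2)|\le Ce^{-c\sqrt k}$.*

*Proof.* We first bound $\psi_2$ on $\mathbb R^+$. Apply (3) with $\varepsilon=\lambda/4$, and put $A'=2A+C_0$. For large $x$ let $p=\lfloor\varepsilon\sqrt x/A'\rfloor\ge2$ and $\chi=\chi_{x,p}$. By Leibniz's formula,

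$$|(\chi\psi)^{(p)}|\le A(\varepsilon+A'p/\sqrt x)^p\le A(\lambda/2)^p,\qquad\text{so}\qquad|(\chi\psi)^*(\omega)|\le Ax\Big(\frac\lambda{2|\omega|}\Big)^p.$$

Since $K_\lambda^*=1$ on $[-\lambda,\lambda]$, Fourier inversion gives $|\chi\psi-K_\lambda\star(\chi\psi)|\le Cx2^{-p}$. Also $|K_\lambda\star((1-\chi)\psi)(x)|\le Ce^{-cx^{2/3}}$. Hence $|\psi_2(x)|\le Ce^{-c\sqrt x}$ on $\mathbb R^+$.

We next extend this bound to a parabola. The function $K_\lambda\star\psi$ is entire and is $O(e^{2\lambda|\operatorname{Im}z|})$. So $F(t)=\psi_2(t^2)$ is even and holomorphic in a strip around $\mathbb R$. It is $O(e^{C|t|})$ in the strip and $O(e^{-c|t|})$ on $\mathbb R$. The two-constants theorem, applied in half-discs of fixed radius centred at $\operatorname{Re}t$, gives

$$\log|F(t)|\le C-c|\operatorname{Re}t|+C|\operatorname{Im}t|\,|\operatorname{Re}t|$$

for small $|\operatorname{Im}t|$. Thus, for some $r\in(0,1]$,

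$$N_r(F):=\sup_{|\operatorname{Im}t|<r}e^{r|\operatorname{Re}t|}|F(t)|<\infty.$$

In the variable $t$ we have $\Lambda F=-\frac14(F''+F'/t)+t^2F$, which is again even and holomorphic. For any even holomorphic $F$ and $r/2\le r'<r''\le r$,

$$N_{r'}(\Lambda F)\le C(r''-r')^{-2}N_{r''}(F).$$

Indeed, Cauchy's inequality bounds $F'$ and $F''$. For $|t|\le1$ we use $F'(t)/t=\int_0^1F''(\theta t)\,d\theta$, and the factor $t^2$ is absorbed by $e^{-(r''-r')|\operatorname{Re}t|}$.

Iterating in $j$ equal steps gives $\|\Lambda^j\psi_2\|\le C(Cj)^{2j}$. Integration by parts produces no boundary terms, so $(2k+1)^j|a_k(\psi_2)|\le C(Cj)^{2j}$ by (2). We conclude by taking $j=\lfloor c\sqrt k\rfloor$ with $c$ small. □

We now prove (i). Choose $\lambda>0$ such that $\mu^*$ has no zero on $[-2\lambda,2\lambda]$. By Lemma A.2 there is a real $\widetilde K\in\mathbb L^1(\mathbb R)$ with $\widetilde K^*=K_\lambda^*/\overline{\mu^*}$. The function $u_1=\widetilde K\star\psi$ is bounded and continuous, and $\mathbb E[u_1(x+Y)]=K_\lambda\star\psi(x)$. If $\psi\in\mathbb L^2$, then $u_1\in H^1$ because $\widetilde K^*$ has compact support.

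By Lemma 5.2, the Laguerre series of $\psi_2$ converges to it uniformly. Taking $\eta<c$ in (7), we obtain for every finite real measure $\nu$ on $\mathbb R^+$

$$|\langle\psi_2,\nu\rangle|\le\sum_k|a_k(\psi_2)|\,|a_k(\nu)|\le C\|\nu\star\mu\|_{-1}.$$

So $\nu\star\mu\mapsto\langle\psi_2,\nu\rangle$ is a well-defined bounded linear form on a subspace of $H^{-1}(\mathbb R)$. By Riesz's theorem it is represented by some $u_2\in H^1(\mathbb R)$. The choice $\nu=\delta_x$ gives $\mathbb E[u_2(x+Y)]=\psi_2(x)$. Hence $u=u_1+u_2$ satisfies (4). □

#### 5.1.3. Proof of Theorem 2.3 (ii)

For an integer $S\ge2$, let $\mathcal D_S$ be the set of complex functions $\nu\in C^S(\mathbb R)$ with compact support in $\mathbb R^+$, and put

$$\|\nu\|_{(S)}=\max_{j\le S}\,\sup_{y\ge0}\,(1+y)^S|\nu^{(j)}(y)|.$$

The function $\psi$ being fixed, we say that a noise $\mu$ satisfies $(\mathbf H_S)$ if

$$|\langle\psi,\nu\rangle|\le S\,\|\nu\|_{(S)}^{1-1/S}\,\|\nu\star\mu\|_1^{1/S}\qquad\text{for all }\nu\in\mathcal D_S.$$

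Since $\|\nu\star\mu\|_1\le\|\nu\|_1\le\|\nu\|_{(S)}$, $(\mathbf H_S)$ implies $(\mathbf H_{S+1})$. If the convolution of two noises satisfies $(\mathbf H_S)$, then so does each of them.

**Lemma 5.3.** *For each $s\ge0$ there is $\underline L(s)$ with the following property. If $R_n(\psi,g,W^s(L))=O(n^{-\alpha})$ for some $\alpha>0$ and $L\ge\underline L(s)$, then $g$ satisfies $(\mathbf H_S)$ for some $S$.*

*Proof.* Let $j=\lceil s/2\rceil$ and $S_0=2j+2$. For a real $\nu\in\mathcal D_{S_0}$ with $\|\nu\|_{(S_0)}\le1/2$, define the densities

$$f_0(y)=(S_0-1)(1+y)^{-S_0},\qquad f_1=\Big(1-\int\nu\Big)f_0+\nu.$$

The function $\Lambda^jf_i$ is a linear combination of terms $y^af_i^{(b)}$ with $a\le j$ and $b\le2j$. Hence $\sum_kk^sa_k^2(f_i)\le\|\Lambda^jf_i\|^2\le\underline L(s)$ for a constant depending only on $s$.

Put $\delta=\|\nu\star g\|_1$, so that $|\int\nu|\le\delta\le1/2$ and $\|(f_1-f_0)\star g\|_1\le2\delta$. If $n\delta\le1/2$, the two laws of the sample are at total variation distance at most $1/2$. Le Cam's two-point inequality then gives $R_n\ge\langle\psi,f_1-f_0\rangle^2/8$. Take $n=\lfloor1/(2\delta)\rfloor$, or let $n\to\infty$ if $\delta=0$. We get

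$$|\langle\psi,\nu\rangle|\le C\delta^{\alpha/2}+\|\psi\|_\infty\delta.$$

Homogeneity and separation of real and imaginary parts yield $(\mathbf H_S)$ for large $S$. □

We now build noises which erase a frequency band. Let $\mathcal A$ be the convolution Banach algebra of complex measures on $\mathbb R^+$ with finite norm $\|\Sigma\|_{\mathcal A}=\int(1+y)^3|\Sigma|(dy)$. Given $\xi_0>0$, let $\Xi_r$ be the law of $\pi/\xi_0$ times a binomial variable with parameters $(r,1/2)$.

**Lemma 5.4.** *Let $\xi_0>0$, $0<h\le1$ and $|\xi-\xi_0|\le h$, and let $m\ge1$ be an integer. There is a real measure $\beta=\beta_{m,\xi,h}\in\mathcal A$ with $\beta(\{0\})=1$ such that*

$$\|\Xi_{10}\star\beta-\Xi_{10}\|_{\mathcal A}\le C(\xi_0)\,h, \tag{8}$$

$$\beta=(\partial-i\xi)^m\,\Omega\quad\text{for a measure }\Omega\text{ with }\|\Omega\|_1\le C(m/h)^m. \tag{9}$$

*Here $\partial$ is the derivative in the sense of distributions. The constant in (9) is absolute, and the one in (8) depends only on $\xi_0$.*

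The essential point is that (8) does not involve $m$. A related phenomenon, for polynomials with a zero of high multiplicity, appears in Borwein et al. (1999).

*Proof.* Consider

$$B_m(z)=\Big(\frac z{z+1}\Big)^8\Big(\frac z{z+1/m}\Big)^m=1+\mathcal Lb_m(z),$$

where $b_m$ is a real function on $\mathbb R^+$ with exponential decay. On the imaginary axis, $|B_m(i\omega)|\le\min(1,|\omega|^8)$ and $|B_m(i\omega)-1|\le9/|\omega|$. Moreover

$$\frac{B_m'(z)}{B_m(z)}=\frac8{z(z+1)}+\frac1{z(z+1/m)},$$

and the $l$-th derivative of this function at $i\omega$ is $O(|\omega|^{-2-l})$, uniformly in $m$. For $1\le j\le4$ it follows that $|B_m^{(j)}/B_m|\le C(|\omega|^{-j-1}+|\omega|^{-2j})$ at $i\omega$. Therefore, uniformly in $m$,

$$\Big|\frac{d^j}{d\omega^j}\big(B_m(i\omega)-1\big)\Big|\le C(1+|\omega|)^{-j-1},\qquad0\le j\le4. \tag{10}$$

By Plancherel's theorem, $\|b_m\|_1\le\|(1+y)b_m\|\le C$. Define

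$$\beta^\pm=\delta_0+h\,b_m(hy)e^{\pm i\xi y}\,dy,\qquad\beta=\beta^+\star\beta^-.$$

The two factors are complex conjugates, so $\beta$ is real. Their Fourier transforms are $B_m(i(\omega\mp\xi)/h)$. Now $B_m(z)/(mz)^m$ is the Laplace transform of a measure of total variation at most $2^8$, and $\|\beta^-\|_1\le C$. This proves (9).

For (8), put $d=|\omega-\xi_0|\le h+|\omega-\xi|$. By (10), the $j$-th derivative of $(\beta^+)^*-1$ is at most $Chd^{-j-1}$ in modulus, for $j\le4$. The function $\Xi_5^*(\omega)=2^{-5}(1+e^{-i\pi\omega/\xi_0})^5$ vanishes to order $5$ at $\pm\xi_0$. So its $l$-th derivative is at most $C\min(1,d^{5-l})$ for $l\le4$.

By Leibniz's formula, the Fourier transform of the function $\phi=\Xi_5\star\beta^+-\Xi_5$ and its first four derivatives are at most $Ch/(1+d)$. Hence

$$\|\phi\|_{\mathcal A}\le\|(1+y)^4\phi\|\le Ch.$$

Since $\Xi_{10}\star\beta=(\Xi_5+\phi)\star(\Xi_5+\bar\phi)$, we obtain (8). □

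One more convolution restores positivity. Let $g_0(y)=2(1+y)^{-3}$ on $\mathbb R^+$, so that $g_0(y-t)\le(1+t)^3g_0(y)$ for $t\ge0$. Suppose that $\Sigma$ is real and that

$$\|\Sigma-\Xi_{10}\|_{\mathcal A}\le2^{-11}. \tag{11}$$

Then $|g_0\star(\Sigma-\Xi_{10})|\le2^{-11}g_0$. On the other hand $g_0\star\Xi_{10}\ge2^{-10}g_0$, because of the atom of $\Xi_{10}$ at $0$. Since $\Sigma(\mathbb R^+)\ge1/2$, the function

$$g_\Sigma=\frac{g_0\star\Sigma}{\Sigma(\mathbb R^+)}$$

is a probability density, and $g_\Sigma\le C(\xi_0)g_0$. In particular it is bounded, and its mean is bounded in terms of $\xi_0$.

By Lemma 5.3, part (ii) of the theorem reduces to the following statement.

**Proposition 5.5.** *If every bounded density on $\mathbb R^+$ with finite mean satisfies $(\mathbf H_S)$ for some $S$, then $\psi$ is almost everywhere equal to an element of $\mathcal U$.*

*Proof.*

**Step 1: uniformity for small noises.** *There is $S$ such that every noise with mean at most $\kappa=2^{-S}$ satisfies $(\mathbf H_S)$.*

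Otherwise, take independent variables $U_S\ge0$, $S\ge2$, such that $\mathbb EU_S\le2^{-S}$ and the law of $U_S$ violates $(\mathbf H_S)$. Add an independent standard exponential variable to $\sum_SU_S$. The result has a bounded density and a finite mean, and it violates every $(\mathbf H_S)$. This contradicts the assumption. We fix $S$ and $\kappa$ from now on.

**Step 2: local analyticity.** Let $J=[a,a+b]\subset\mathbb R^+$ with $0<b\le\kappa/(4e)$. Let $P_M$ be the orthonormal polynomials for the weight $\varpi(y)=[(y-a)(a+b-y)]_+^{S+1}$, and put $\nu_M=\varpi P_M\in\mathcal D_S$. By Lemma A.3, $\|\nu_M\|_{(S)}\le CM^C$ for $M\ge1$.

Since $\nu_M$ is orthogonal to the polynomials of degree less than $M$, its $M$-th primitive

$$V_M(y)=\int_{-\infty}^y\frac{(y-t)^{M-1}}{(M-1)!}\,\nu_M(t)\,dt$$

is supported in $J$, and $\|V_M\|_1\le b^M\|\nu_M\|_1/M!$. Let $\mu_M$ be the law of a sum of $M$ independent uniform variables on $[0,\kappa/M]$. Its mean is $\kappa/2$, and $\|\partial^M\mu_M\|_1\le(2M/\kappa)^M$. Thus

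$$\|\nu_M\star\mu_M\|_1=\|V_M\star\partial^M\mu_M\|_1\le(2eb/\kappa)^M\|\nu_M\|_1\le2^{-M}\|\nu_M\|_1.$$

Step 1 gives $|\langle\psi,\varpi P_M\rangle|\le CM^C2^{-M/S}$. By Lemma A.3, the expansion of $\psi$ in the $P_M$ converges uniformly in a complex neighbourhood of $J$. Using overlapping intervals and modifying $\psi$ on a null set, we may assume that $\psi$ is analytic at every point of $\mathbb R^+$, including $0$.

**Step 3: high frequencies.** For $x\ge1$, $\xi>0$ and an integer $M\ge1$, put

$$\nu(y)=\chi_{x,M}(y)e^{i\xi y},\qquad\rho=\frac M{\xi\sqrt x},\qquad\Theta=xM(1+\xi).$$

Given $Q\ge1$, call the frequency $\xi$ *$Q$-good* if

$$|\langle\psi,\nu\rangle|\le(Q\Theta)^Q(Q\rho)^{M/Q} \tag{12}$$

whenever $x\ge1$, $M\ge Q$ and $Q\rho\le1$. A $Q$-good frequency is $Q'$-good for every $Q'\ge Q$.

We shall use the following observation twice. Suppose that a noise $\mu$ satisfies $(\mathbf H_{S'})$ and that, for some $C_1\ge1$,

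$$\|\nu\star\mu\|_1\le C_1x\,(C_1\rho)^{M/2}. \tag{13}$$

For $M\ge S'$ we have $\|\nu\|_{(S')}\le(3C_0\Theta)^{S'}$, so

$$|\langle\psi,\nu\rangle|\le S'(3C_0\Theta)^{S'}C_1x\,(C_1\rho)^{M/(2S')}.$$

Hence (12) holds for this $\nu$, provided that $M\ge Q$, $Q\rho\le1$ and $Q$ exceeds a constant depending only on $S'$ and $C_1$.

Apply Lemma 5.4 with $\xi_0=\xi=1$, and fix $h$ so small that $\Sigma_m=\Xi_{10}\star\beta_{m,1,h}$ satisfies (11) for all $m$. The means of the densities $g_{\Sigma_m}$ are bounded by a constant $\bar m$. By (9),

$$g_{\Sigma_m}=(\partial-i)^m\Omega_m\qquad\text{with}\qquad\|\Omega_m\|_1\le(Cm)^m.$$

Put $\bar\xi=\bar m/\kappa$. For $\xi\ge\bar\xi$, choose

$$N=\min(M,\lfloor\xi/\bar\xi\rfloor),\qquad m=\lfloor M/N\rfloor,$$

so that $M/2\le mN\le M$. Let $\mu$ be the law of $(U_1+\dots+U_N)/\xi$, where the $U_i$ are independent with density $g_{\Sigma_m}$. Its mean is at most $\kappa$, so it satisfies $(\mathbf H_S)$. Moreover $\mu$ is obtained by applying $(\partial-i\xi)^{mN}$ to a measure of total variation at most $(Cm/\xi)^{mN}$. Since $(\partial-i\xi)^j\nu=\chi_{x,M}^{(j)}e^{i\xi y}$,

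$$\|\nu\star\mu\|_1\le x\Big(\frac{CC_0\,mM}{\xi x}\Big)^{mN}.$$

Either $m=1$ or $m\le2\bar\xi M/\xi$, so $mM/(\xi x)\le\max(\rho,2\bar\xi\rho^2)$. Therefore (13) holds with a fixed $C_1$ whenever $C_1\rho\le1$. Consequently there is $Q$ such that all $\xi\ge\bar\xi$ are $Q$-good.

**Step 4: bounded frequencies.** *For each $\xi_0>0$ there is $Q$ such that all $\xi>0$ with $|\xi-\xi_0|\le1/Q$ are $Q$-good.*

Suppose that this fails at $\xi_0$. We construct measures $\beta_1,\beta_2,\dots$ by induction. Given $\beta_1,\dots,\beta_{j-1}$, first choose $h_j\in(0,1]$ such that, with the constant of (8),

$$C(\xi_0)\,h_j\prod_{i<j}\|\beta_i\|_{\mathcal A}\le2^{-11-j}. \tag{14}$$

Then put $Q_j=\max(j,C_0(\xi_0+1)^2/h_j)$. By assumption there are $\xi_j,x_j,M_j$ with

$$|\xi_j-\xi_0|\le1/Q_j\le h_j,\qquad M_j\ge Q_j,\qquad Q_j\rho_j\le1,$$

whose function $\nu_j$ violates (12) with $Q=Q_j$. Set $\beta_j=\beta_{M_j,\xi_j,h_j}$.

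By (8) and (14), the $j$-th increment of the sequence $\Xi_{10}\star\beta_1\star\dots\star\beta_j$ has norm at most $2^{-11-j}$ in $\mathcal A$. The sequence therefore converges to a real measure $\Sigma$ satisfying (11). Since $\|\beta_i\|_{\mathcal A}\ge1$, the same estimates hold when one factor is omitted. So for every $j$ we can write $\Sigma=\beta_j\star\Sigma^{(j)}$ with $\|\Sigma^{(j)}\|_1\le2$. By (9) and the choice of $Q_j$,

$$\|\nu_j\star g_\Sigma\|_1\le Cx_j\Big(\frac{C_0M_j^2}{h_jx_j}\Big)^{M_j}=Cx_j\Big(\frac{C_0\xi_j^2\rho_j^2}{h_j}\Big)^{M_j}\le Cx_j\rho_j^{M_j}.$$

Thus (13) holds for the single noise $g_\Sigma$, with a constant independent of $j$. This density is bounded and has a finite mean, so it satisfies $(\mathbf H_{S'})$ for some $S'$. The observation of Step 3 then shows that $\nu_j$ satisfies (12) with $Q=Q_j$ for large $j$. This is a contradiction.

**Step 5: bounds on the derivatives.** Fix $\varepsilon>0$. By Steps 3 and 4 and compactness, there is $Q$ such that all $\xi\ge\varepsilon$ are $Q$-good. For $p\ge0$ and $x\ge1$ put

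$$\lambda=\max\Big(\varepsilon,\frac{8Q^2p}{\sqrt x}\Big),\qquad M=\Big\lfloor\frac{\lambda\sqrt x}{2Q}\Big\rfloor,\qquad q=\frac MQ.$$

There is $x_0\ge1$, independent of $p$, such that $q\ge2Q+4$ for $x\ge x_0$. For these $x$ we have $M\ge Q$ and $q\ge\lambda\sqrt x/(4Q^2)\ge2p$, so $q\ge p+Q+2$.

Let $\chi=\chi_{x,M}$. For $\xi\ge\lambda$ we have $Q\rho\le\lambda/(2\xi)$. Since $\psi$ is real, (12) bounds $|(\chi\psi)^*|$ at both $\xi$ and $-\xi$. Hence

$$\int_{|\xi|\ge\lambda}|\xi|^p|(\chi\psi)^*(\xi)|\,d\xi\le\lambda^p\,2^{-q}\big(QxM(1+\lambda)\big)^Q\int_{|\xi|\ge\lambda}\frac{\lambda^2}{\xi^2}\,d\xi\le C\lambda^p.$$

The last inequality holds because $\lambda$, $\sqrt x$ and $M$ are all at most $Cq$, with $C$ depending only on $\varepsilon$ and $Q$.

By Fourier inversion, this bounds the $p$-th derivative of $\chi\psi-K_\lambda\star(\chi\psi)$. By Bernstein's inequality, the $p$-th derivative of $K_\lambda\star(\chi\psi)$ is at most $\|K\|_1\|\psi\|_\infty(2\lambda)^p$. As $\chi=1$ near $x$, we obtain

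$$|\psi^{(p)}(x)|\le C\Big(2\varepsilon+\frac{16Q^2p}{\sqrt x}\Big)^p,\qquad x\ge x_0,\ p\ge0.$$

On $[0,x_0]$, Step 2 gives $|\psi^{(p)}|\le C^{p+1}p!$. So (3) holds with $2\varepsilon$ in place of $\varepsilon$, and $\psi\in\mathcal U$ by Lemma 2.2. □

### 5.2. Proof of Section 3

*Proof of Corollary 3.1.* Let $D=\|\hat H-P\star\mu\|_{-1}+\|\hat\mu-\mu\|_{-1}$. Since $\|\delta_x\|_{-1}^2=1/2$, the two terms have second moments at most $1/(2n)$ and $1/(2n')$. Convolution with a probability measure does not increase $\|\cdot\|_{-1}$, so for every $P'$,

$$\big|\gamma(P')-\|(P'-P)\star\mu\|_{-1}\big|\le D. \tag{15}$$

Together with (5), this gives

$$\|(\hat P-P)\star\mu\|_{-1}\le2D+n^{-1/2}. \tag{16}$$

With $u\in H^1$ from Theorem 2.3 (i), we have $|\vartheta(P')-\vartheta(P)|\le\|u\|_{H^1}\|(P'-P)\star\mu\|_{-1}$. The risk bound follows.

Since $\|\delta_x-\delta_y\|_{-1}\le1$, the bounded differences inequality applied to each term of $D$ gives $\mathbb P(D>r)\le\alpha$. On $\{D\le r\}$, (15) shows that $\gamma(P)\le r$. It also shows that $\gamma(P')\le r$ implies $|\vartheta(P')-\vartheta(P)|\le2r\|u\|_{H^1}$. □

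### 5.3. Proofs of Section 4

#### 5.3.1. Proof of Theorem 4.1

(i) We claim that, locally uniformly in $\zeta\in\mathbb C\setminus[0,T]$, all finite real measures $\nu$ on $[0,T]$ satisfy

$$\Big|\int\frac{\nu(dx)}{x-\zeta}\Big|\le C\|\nu\star\mu\|_{-1}. \tag{17}$$

If $\zeta_0\notin\mathbb R^+$, there are $\theta\in(-\pi/2,\pi/2)$ and $c>0$ such that $\operatorname{Re}(e^{i\theta}\zeta)\le-c$ for $\zeta$ near $\zeta_0$. Then

$$\int\frac{\nu(dx)}{x-\zeta}=e^{i\theta}\int_0^\infty\exp(te^{i\theta}\zeta)\,\mathcal L\nu(te^{i\theta})\,dt.$$

On this ray $\Delta\le(1+t)^2/(t\cos\theta)$. Lemma 5.1, with $\eta$ small, therefore gives

$$|\mathcal L\nu(te^{i\theta})|\le Ct^{-1/2}e^{ct/2}\|\nu\star\mu\|_{-1}.$$

This proves (17) near $\zeta_0$. If $\zeta_0>T$, apply the same argument to $T-\zeta_0$ and to the image of $\nu$ under $x\mapsto T-x$. This reflection preserves $|\nu^*|$, and hence $\|\nu\star\mu\|_{-1}$. The claim follows.

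Cauchy's formula on a contour in $V$ surrounding $[0,T]$ now gives

$$\sup_{\psi\in\mathcal B_V}|\langle\psi,\nu\rangle|\le C\|\nu\star\mu\|_{-1}.$$

The function $u$ is obtained from Riesz's theorem as in Section 5.1.2. The risk bound follows from (16).

(ii) Restrict $(\mathbf H_S)$ to functions $\nu$ supported in $[0,T]$. The two-point argument of Lemma 5.3 applies to $\mathcal F_T$, with $f_0$ uniform on $[0,T]$ and $\|\nu\|_{(2)}\le\frac12\min(1,1/T)$. So if the conclusion of (ii) fails, every bounded density with finite mean satisfies a restricted $(\mathbf H_S)$. Steps 1 and 2 of Proposition 5.5 then apply to the intervals $J\subset[0,T]$. They show that $\psi$ is almost everywhere equal to a function analytic near $[0,T]$, contrary to the assumption. □

#### 5.3.2. Proof of Theorem 4.2

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$ and let $p=P\star\phi_\sigma$. Apply Theorem 4.1 (i) to the functions $x\mapsto\phi_\sigma(y-x)$, with a fixed bounded $V$, and let $u_y$ be the solution of least $H^1$ norm. This solution is a bounded linear function of $\psi$, so it depends continuously on $y$. For suitable constants independent of $P$,

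$$\mathbb E[u_y(Z)]=p(y),\qquad\|u_y\|_\infty\le\overline p(y):=Ce^{-y^2/(2\sigma^2)+C|y|},\qquad p(y)\ge\underline p(y):=ce^{-y^2/(2\sigma^2)-C|y|}.$$

We may assume that $\epsilon(y):=\underline p(y)/\overline p(y)\le1/2$. Put $I=\int\overline p$.

One round of the rule is as follows. Draw $W$ with density $\overline p/I$. Given $W=y$, use each new observation $Z_i$ to toss a coin with success probability $\frac12(1-u_y(Z_i)/\overline p(y))$. These coins are i.i.d. with a parameter $a$ satisfying

$$2a=1-p(y)/\overline p(y)\le1-\epsilon(y).$$

By Lemma A.4, an average of at most $19/\epsilon(y)$ of them produces one coin with parameter $2a$. If this last coin fails, return $W$. Otherwise start a new round.

Given $W=y$, the value is returned with probability $p(y)/\overline p(y)$. So each round stops the rule with probability $1/I$, and the output has density $p$. By Wald's identity, the expected number of observations is at most

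$$I\int\frac{19}{\epsilon(y)}\,\frac{\overline p(y)}I\,dy=19\int\frac{\overline p(y)^2}{\underline p(y)}\,dy<\infty.\qquad\square$$

## APPENDIX A.

**Lemma A.1.** *(Ehrenpreis cutoffs) There is $C_0\ge1$ with the following property. For every $x>0$ and integer $M\ge1$ there is a smooth function $\chi_{x,M}$ with values in $[0,1]$, supported in $[x/2,3x/2]$ and equal to $1$ on $[3x/4,5x/4]$, such that $|\chi_{x,M}^{(j)}|\le(C_0M/x)^j$ for $0\le j\le M$.*

To construct it, convolve the indicator of $[5x/8,11x/8]$ with $M$ copies of a fixed smooth density rescaled to $[-x/(8M),x/(8M)]$, and differentiate each copy at most once.

We also fix an even function $K^*$ of Gevrey order $3/2$, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Its inverse Fourier transform satisfies $|K(y)|\le Ce^{-c|y|^{2/3}}$. We put $K_\lambda(y)=\lambda K(\lambda y)$.

**Lemma A.2.** *(Wiener; Bernstein) If a probability measure $\mu$ has $\mu^*\ne0$ on $[-2\lambda,2\lambda]$, then $K_\lambda^*/\overline{\mu^*}$, extended by zero, is the Fourier transform of an integrable function. If $\phi$ is bounded on $\mathbb R$ with spectrum in $[-a,a]$, then $\phi$ is entire, $|\phi(z)|\le\|\phi\|_\infty e^{a|\operatorname{Im}z|}$ and $\|\phi^{(p)}\|_\infty\le a^p\|\phi\|_\infty$.*

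**Lemma A.3.** *The orthonormal polynomials $P_M$ of a fixed Jacobi weight on an interval $J$ are $O(M^C)$ on $J$, and so are their derivatives of any fixed order. For every $r>1$ there is a complex neighbourhood of $J$ on which every polynomial of degree $M$ is bounded by $r^M$ times its maximum modulus on $J$.*

The first assertion follows from Szegő (1975, Theorem 7.32.1) and Markov's inequality. The second is Bernstein's lemma on ellipses.

**Lemma A.4.** *(Huber, 2016) For $0<\epsilon<1$ there is a randomized algorithm which, from i.i.d. Bernoulli variables with unknown parameter $a\le(1-\epsilon)/2$, produces a Bernoulli variable with parameter $2a$. It uses on average at most $19/\epsilon$ of them.*
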